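# The Simplex Method on Matroids and Polymatroids: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines the main result of Zhang [10]. It says that the simplex method, under any pivoting rule, maximizes a fractional linear function with positive denominator in $\mathcal O(n^5)$ nondegenerate steps on a matroid polytope (Theorem 3.2 of [10]) or a polymatroid (Theorem 4.11 of [10]) with $n$ elements. For matroids we prove this by one interchange of summations, which gives the better bound $2n^2$. **For general polymatroids the statement cannot be proved, because it is false.** For every even $n$ we exhibit a run of at least $2^{n/2}$ steps with a linear objective.

We also prove three corrected versions of the polymatroid statement. If the polymatroid function $f$ is integer valued with $f(\{i\})\le K$ for all $i$, every rule stops within $2n^2K$ steps. If $f$ is strictly increasing and strictly submodular, every rule stops within $n(n+1)$ steps. For arbitrary $f$, the bound $n(n+1)$ holds for a restricted method that maintains a greedy ordering and makes only locally profitable changes to it.

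The only earlier proof of the fractional matroid theorem known to us is Zhang's. It separates two kinds of pivots, divides the run into phases and multiplies three estimates. The proof in Sections 2 and 3 needs none of this. We keep from [10] the weights $c_i-\gamma d_i$, familiar from Dinkelbach [4], and the observation that two such weights cross at most once. Replacing weights by their ranks is also a known device, used for matroid congestion games by Ackermann, Röglin and Vöcking [1]. What we add is that the resulting sum telescopes pair by pair, although the ranks change during the run.

For linear objectives, short monotone paths on polymatroids were studied by Topkis [8] and by Blanchard, De Loera and Louveaux [3]. The introduction of the preprint [3] also asserts a polynomial bound on polymatroids for all pivoting rules. The example in Section 4 contradicts that assertion, but it does not affect Corollary 1.4 of [3], which concerns shortest monotone paths. We know of no earlier counterexample.

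## 1 Introduction

Let $S=\{1,\dots,n\}$. We write $\mathbf x(A)=\sum_{i\in A}x_i$ for $A\subseteq S$, and $\mathbf e_i$ for the $i$-th unit vector. The function to be maximized is

$$g(\mathbf x)=\frac{c_0+\mathbf c^T\mathbf x}{d_0+\mathbf d^T\mathbf x},$$

with real coefficients. As in [10], the following is assumed throughout.

**Assumption 1.1**
*Every feasible point $\mathbf x$ satisfies $d_0+\mathbf d^T\mathbf x>0$.*

Two kinds of feasible sets will occur.

**Definition 1.2 (Matroid problem)**
A matroid $(S,\mathcal I)$ is given. The feasible points are the incidence vectors of the independent sets $I\in\mathcal I$. The objective value of $I$ is written $g(I)$.

We use two textbook facts about matroids [9]. All maximal independent subsets of a given set have the same size. If $I$ is independent and $I\cup\{i\}$ is not, then $I\cup\{i\}$ contains a unique circuit, and removing any element of this circuit restores independence.

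**Definition 1.3 (Polymatroid problem)**
A nondecreasing function $f:2^S\to\mathbf R$ with $f(\emptyset)=0$ is given, and it is submodular:

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B).\tag{1}$$

The feasible set is the polymatroid

$$\mathbf P(f)=\{\mathbf x\ge\mathbf 0:\ \mathbf x(A)\le f(A)\text{ for all }A\subseteq S\}.$$

We call $f$ *strict* if $f(A)<f(B)$ whenever $A\subsetneq B$, and (1) is strict whenever neither of $A,B$ contains the other.

## 2 Fractional Linear Programming

This section contains the counting argument. It uses no matroid theory. Put

$$\mathbf h(\gamma)=\mathbf c-\gamma\mathbf d .$$

**Lemma 2.1**
*If $\mathbf x,\mathbf y$ are feasible and $\gamma=g(\mathbf x)$, then $g(\mathbf y)-g(\mathbf x)$ has the same sign as $\mathbf h(\gamma)^T(\mathbf y-\mathbf x)$.*

**Proof**
Since $c_0-\gamma d_0=-\mathbf h(\gamma)^T\mathbf x$, we have $(d_0+\mathbf d^T\mathbf y)(g(\mathbf y)-\gamma)=\mathbf h(\gamma)^T(\mathbf y-\mathbf x)$. □

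**Definition 2.2**
An *exchange of size* $\epsilon>0$ adds to a point one of the vectors $\epsilon\mathbf e_i$, $-\epsilon\mathbf e_j$ or $\epsilon(\mathbf e_i-\mathbf e_j)$, where $i\ne j$.

To treat these three forms alike, we adjoin an element $*$ and set

$$S^*=S\cup\{*\},\qquad x_*=-\mathbf x(S),\qquad h_*(\gamma)=0.$$

Every exchange then raises one coordinate in $S^*$ by $\epsilon$ and lowers another by $\epsilon$.

**Theorem 2.3**
*Let $\mathbf x^0,\dots,\mathbf x^N$ be feasible points with strictly increasing objective values, where $\mathbf x^{t+1}$ arises from $\mathbf x^t$ by an exchange of size $\epsilon_t$. Suppose that each coordinate $x_i$, $i\in S^*$, stays in an interval of length $u_i$. Then*

$$\sum_{t=0}^{N-1}\epsilon_t\le n\sum_{i\in S^*}u_i .$$

**Proof**
Let $\gamma_t=g(\mathbf x^t)$. For distinct $i,j\in S^*$ let

$$T_{ij}=\{t:\ 0\le t<N,\ h_i(\gamma_t)>h_j(\gamma_t)\}.$$

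The function $h_i-h_j$ is affine and $\gamma_t$ increases, so $T_{ij}$ is a set of consecutive integers.

Let $\rho_i^t$ be the number of $j\in S^*$ with $h_j(\gamma_t)<h_i(\gamma_t)$. If step $t$ raises $x_i$ and lowers $x_j$, then $h_i(\gamma_t)>h_j(\gamma_t)$ by Lemma 2.1, and hence $\rho_i^t-\rho_j^t\ge1$. Therefore

$$\sum_t\epsilon_t\ \le\ \sum_t\sum_{i\in S^*}\rho_i^t\,(x_i^{t+1}-x_i^t)\ =\ \sum_{i\in S^*}\ \sum_{j\in S^*\setminus\{i\}}\ \sum_{t\in T_{ij}}(x_i^{t+1}-x_i^t).$$

The innermost sum telescopes, so it is at most $u_i$. For each $i$ there are $n$ choices of $j$. □

## 3 Matroid Fractional Programming

The simplex method on a matroid polytope is formulated in [10] as the following local search.

**Algorithm SMMFO**

**Step 0** Start with $I=\emptyset$.

**Step 1** Consider the independent sets of the forms

- $I\cup\{i\}$, with $i\notin I$;
- $I\setminus\{j\}$, with $j\in I$;
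- $(I\cup\{i\})\setminus\{j\}$, with $j\in I$ and $I\cup\{i\}\notin\mathcal I$.

If none has a larger objective value than $I$, stop. Otherwise replace $I$ by any one that does, and repeat Step 1.

The next theorem contains Theorem 3.2 of [10].

**Theorem 3.1**
*On a matroid of rank $r$, whatever choices are made in Algorithm SMMFO:*

1) *it stops after at most $n(n+r)\le2n^2$ pivot steps;*
2) *the final set $I$ is optimal.*

**Proof**
1) Each pivot step is an exchange of size $1$. Apply Theorem 2.3 with $u_i=1$ for $i\in S$ and $u_*=r$.

2) This is the usual optimality argument for matroids. Let $\mathbf w=\mathbf h(g(I))$. No deletion improves $I$, so $w_j\ge0$ for $j\in I$ by Lemma 2.1.

For $\lambda>0$ put $S_\lambda=\{i\in S:w_i\ge\lambda\}$, and let $i\in S_\lambda\setminus I$. The set $I\cup\{i\}$ is dependent, since otherwise it would improve $I$. Every element $j$ of its circuit has $w_j\ge w_i$, since otherwise replacing $j$ by $i$ would improve $I$. So the circuit lies in $S_\lambda$. This shows that $I\cap S_\lambda$ is a maximal independent subset of $S_\lambda$. For every $J\in\mathcal I$ we get

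$$\mathbf w(J)\le\int_0^\infty|J\cap S_\lambda|\,d\lambda\le\int_0^\infty|I\cap S_\lambda|\,d\lambda=\mathbf w(I),$$

and Lemma 2.1 gives $g(J)\le g(I)$. □

**Remark**
Zhang asks whether his bound is tight. The true worst-case order for matroids is $n^2$, as his own example for linear objectives now shows. Take the uniform matroid of rank $r=\lceil n/2\rceil$ and maximize $\sum_{i\in I}i$. Insert $1,\dots,r$, and then keep replacing some $j\in I$ by $j+1\notin I$. This takes $r+r(n-r)\ge n^2/4$ steps.

## 4 Polymatroid Fractional Programming

For polymatroids, the method considered in [10] is the following.

**Algorithm SMPFO**

**Step 0** Start at the vertex $\mathbf x=\mathbf 0$ of $\mathbf P(f)$.

**Step 1** If no adjacent vertex has a larger objective value, stop. Otherwise move to any one that does, and repeat Step 1.

Theorem 4.11 of [10] asserts that every run has $\mathcal O(n^5)$ steps. We first recall the vertices and edges of $\mathbf P(f)$, then refute this assertion, and finally prove the corrected versions.

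For an ordered subset $p=(i_1,\dots,i_m)$ of $S$, the *greedy vector* $\mathbf x^p$ is zero outside $p$ and has

$$x^p_{i_s}=f(\{i_1,\dots,i_s\})-f(\{i_1,\dots,i_{s-1}\}),\qquad 1\le s\le m.$$

We use Edmonds' greedy theorem [5] in this form: *the vertices of $\mathbf P(f)$ are exactly the greedy vectors, and $\mathbf x^p$ maximizes $\mathbf w^T\mathbf x$ over $\mathbf P(f)$ whenever $w_{i_1}\ge\dots\ge w_{i_m}\ge0$ and $w_i\le0$ outside $p$.*

**Definition 4.1**
A *move* on $p$ appends an element $i\notin p$, deletes the last element $j$, or swaps an element $i$ with its immediate predecessor $j$.

The following facts are known (Topkis [7]; see also Theorem 4.8 of [10]). We include proofs for completeness.

**Lemma 4.2**

1) *The three moves change $\mathbf x^p$ by $\epsilon\mathbf e_i$, $-\epsilon\mathbf e_j$ and $\epsilon(\mathbf e_i-\mathbf e_j)$ respectively, with $\epsilon\ge0$. If $\epsilon>0$, the old and new vertices are adjacent.*
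2) *Any two adjacent vertices of $\mathbf P(f)$ differ by an exchange.*

**Proof**
1) The form of the change follows from the definition of $\mathbf x^p$. For the first two moves, $\epsilon\ge0$ because $f$ is nondecreasing. For a swap, let $A$ be the set of elements preceding $j$. Then

$$\epsilon=f(A\cup\{i\})+f(A\cup\{j\})-f(A\cup\{i,j\})-f(A)\ge0.$$

At $\mathbf x^p$ the following $n$ linearly independent constraints of $\mathbf P(f)$ hold with equality:

$$\mathbf x(A)=f(A)\quad(A\text{ a nonempty initial segment of }p),\qquad x_i=0\quad(i\notin p).\tag{2}$$

A move replaces only one of them. Hence the two vertices lie on a common face of dimension at most one.

2) Suppose an edge is parallel to no $\mathbf e_i$ and no $\mathbf e_i-\mathbf e_j$. The vectors $\mathbf w$ maximized exactly on this edge form a nonempty relatively open subset of the hyperplane orthogonal to it. So one such $\mathbf w$ has distinct nonzero coordinates. By the greedy theorem, a single vertex $\mathbf z$ is then optimal for all vectors close to $\mathbf w$, including $\mathbf w$. But the other end $\mathbf z'$ of the edge is better than $\mathbf z$ for $\mathbf w+\delta(\mathbf z'-\mathbf z)$ whenever $\delta>0$, a contradiction. □

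Very different orderings can have the same greedy vector. At such a vertex we can undo all the sorting achieved so far without changing the objective value. The counterexample does this recursively, doubling a path in the manner of Klee and Minty [6]. It uses a coverage function, whose base polytope is known as a hypergraphic polytope [2].

**Theorem 4.3**
*Let $n=2k$ with $k\ge1$. Put $a_l=k+l$ and $b_l=k+1-l$ for $1\le l\le k$, and*

$$f(A)=2^k-\prod_{l=1}^k\bigl(2-|A\cap\{a_l,b_l\}|\bigr),\qquad g(\mathbf x)=\sum_{i=1}^n i\,x_i.$$

*Then $\mathbf P(f)$ is a polymatroid, and Algorithm SMPFO has a run on it with at least $2^{n/2}$ pivot steps.*

**Proof**
Let $S_l=\{a_1,b_1,\dots,a_l,b_l\}$. Its largest element is $a_l$ and its smallest is $b_l$. A *transversal* of $S_l$ is a subset containing exactly one element of each of its $l$ pairs. For $A\subseteq S_l$, let $f_l(A)$ be the number of transversals that meet $A$. Then $f=f_k$.

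The function $f_l$ is the sum of $\min\{1,|A\cap T|\}$ over all transversals $T$. It is therefore nondecreasing and submodular, with $f_l(\emptyset)=0$. For an ordering of $S_l$, coordinate $i$ of the greedy vector counts the transversals whose first element in that ordering is $i$.

Call a sequence of orderings of $S_l$ *admissible* if each transition in it either swaps an element with a smaller immediate predecessor, or leaves the greedy vector of $f_l$ unchanged. By Lemma 4.2, every change of vertex along such a sequence follows an edge and strictly increases $\sum_i i\,x_i$.

*Claim.* There is an admissible sequence from the increasing ordering of $S_l$ to the decreasing one in which the vertex changes at least $2^l-2$ times.

For $l=1$ a single swap will do. Let $l\ge2$, and write $a=a_l$, $b=b_l$ and $m=2^{l-1}$. For an ordering $p$ of $S_{l-1}$, let $\mathbf y^p$ be its greedy vector for $f_{l-1}$. The transversals of $S_l$ are obtained by adding $a$ or $b$ to one of the $m$ transversals of $S_{l-1}$. This gives the following greedy vectors for $f_l$.

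| ordering | $x_a$ | coordinates in $S_{l-1}$ | $x_b$ |
|---|---|---|---|
| $(b,p,a)$ | $0$ | $\mathbf y^p$ | $m$ |
| $(b,a,p)$ or $(a,b,p)$ | $m$ | $\mathbf 0$ | $m$ |
| $(a,p,b)$ | $m$ | $\mathbf y^p$ | $0$ |

Let $\sigma$ and $\tau$ be the increasing and decreasing orderings of $S_{l-1}$. We proceed in five stages:

$$(b,\sigma,a)\longrightarrow(b,\tau,a)\longrightarrow(b,a,\tau)\longrightarrow(a,b,\sigma)\longrightarrow(a,\sigma,b)\longrightarrow(a,\tau,b).$$

- Stages 1 and 5 apply the sequence for $S_{l-1}$ to the middle block. By the first and last rows of the table, each is admissible and changes the vertex at least $2^{l-1}-2$ times.
- Stage 2 moves the largest element $a$ to the left, one swap at a time. Since $x_a$ goes from $0$ to $m$, the vertex changes at least once.
- Stage 3 is a single transition. It leaves the vertex unchanged, because the middle row does not depend on $p$.
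- Stage 4 moves the smallest element $b$ to the right, one swap at a time. Since $x_b$ goes from $m$ to $0$, the vertex changes at least once.

The whole sequence is admissible and has at least $2(2^{l-1}-2)+2=2^l-2$ changes. This proves the claim.

Now start at $\mathbf 0$ with the empty ordered subset, and append $1,\dots,n$ in turn. By Lemma 4.2, each nonzero coordinate of the resulting vertex gives one improving pivot step. There are at least two of these, since the coordinates sum to $2^k$ and none exceeds $2^{k-1}$. The claim with $l=k$ supplies at least $2^k-2$ further improving pivot steps, ending at an optimal vertex. □

**Remark**
The faulty step in [10] is part 3) of its Lemma 4.10. There $k\preceq_{\mathbf x}l$ means that every set $A$ with $l\in A$ and $\mathbf x(A)=f(A)$ contains $k$. The lemma says that a pivot in direction $\mathbf e_i-\mathbf e_j$ alters this relation only on the pair $\{i,j\}$. Take $f(A)=\min\{1,|A|\}$ on $\{1,2,3\}$ and the adjacent vertices $\mathbf x=\mathbf e_1$ and $\mathbf y=\mathbf e_2$. Then $1\preceq_{\mathbf x}3$, whereas the set $A=\{2,3\}$ shows that $1\not\preceq_{\mathbf y}3$.

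A polynomial bound for all polymatroids is recovered if the method keeps its ordering from one step to the next, so that jumps like Stage 3 are excluded. The algorithm below pivots on the bases (2), and some of its steps may be degenerate. For a linear objective it is sorting by adjacent swaps, and it is closely related to the zonotope argument of [3].

**Algorithm OSM (Ordered Simplex Method)**

**Step 0** Start with the empty ordered subset $p$.

**Step 1** Let $\gamma=g(\mathbf x^p)$. Make any one of the following moves and repeat Step 1, or stop if none is available:

- append an element $i\notin p$ with $h_i(\gamma)>0$;
- delete the last element $j$, if $h_j(\gamma)<0$;
- swap an element $i$ with its immediate predecessor $j$, if $h_i(\gamma)>h_j(\gamma)$.

**Theorem 4.4**
*On every polymatroid, whatever choices are made, Algorithm OSM stops at an optimal vertex after at most $n(n+1)$ moves, degenerate ones included.*

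**Proof**
By Lemmas 2.1 and 4.2, $\gamma$ never decreases. So each $h_i(\gamma)$ and each $h_i(\gamma)-h_j(\gamma)$ is monotone during the run, and none can take the signs $+,-,+$ in this order.

It follows that each element is appended at most once and deleted at most once. Two elements are therefore together in $p$ during at most one interval of time. In that interval their swaps alternate in direction, so there are at most two. The number of moves is thus at most $2n+2\binom n2=n(n+1)$.

At the end, $\mathbf h(\gamma)$ is nonincreasing and nonnegative along $p$, and nonpositive outside $p$. The greedy theorem and Lemma 2.1 show that $\mathbf x^p$ is optimal. □

We return to the unrestricted method.

**Theorem 4.5**
*Whatever choices are made in Algorithm SMPFO:*

1) *it stops at an optimal vertex;*
2) *if $f$ is integer valued and $K=\max_i f(\{i\})$, the number of pivot steps is at most*

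$$n\Bigl(f(S)+\sum_{i\in S}f(\{i\})\Bigr)\le2n^2K;$$

3) *if $f$ is strict, the number of pivot steps is at most $n(n+1)$.*

**Proof**
1) No vertex is repeated, so the algorithm stops at some vertex $\mathbf x$. By Lemma 2.1, no adjacent vertex is better for the linear objective $\mathbf h(g(\mathbf x))$. So $\mathbf x$ maximizes this linear objective over the polytope, and by Lemma 2.1 it maximizes $g$.

2) Greedy vectors are integral. By Lemma 4.2, each pivot step is therefore an exchange of size at least $1$. Apply Theorem 2.3 with $u_i=f(\{i\})$ and $u_*=f(S)$, and note that $f(S)\le nK$ by submodularity.

3) We show that every run is also a run of Algorithm OSM. Let $\mathbf x=\mathbf x^p$. Since $f$ is strictly increasing, $x_i>0$ for $i\in p$. Suppose $\mathbf x(A)=f(A)$. For each initial segment $B$ of $p$,

$$f(A)+f(B)=\mathbf x(A\cup B)+\mathbf x(A\cap B)\le f(A\cup B)+f(A\cap B),$$

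so one of $A,B$ contains the other. Hence $A$ is an initial segment of $p$ or properly contains $p$. The second case would give $\mathbf x(A)=f(p)<f(A)$, so it does not occur.

Thus (2) lists all the nontrivial constraints that are tight at $\mathbf x^p$. Consequently $\mathbf x^p$ determines $p$, and it lies on at most $n$ edges. There are exactly $n$ moves on $p$, and by Lemma 4.2 they lead to $n$ distinct adjacent vertices. So every pivot step is a move. By Lemma 2.1, an improving move satisfies the sign condition of Algorithm OSM. Theorem 4.4 now gives the bound. □

**Remarks**

(1) The function in Theorem 4.3 has $K=2^{k-1}$, and the run has at least $2K$ steps. So the bound $2n^2K$ cannot be replaced by a polynomial in $n$ times $K^{1-\delta}$ for any fixed $\delta>0$, nor by a polynomial in $n$ and $\log K$.

(2) Theorem 2.3 does not require the points to be vertices. Any sequence of improving exchanges between integer points of $\mathbf P(f)$ therefore has at most $n(n+1)f(S)$ steps. The closing remarks of [10] state the bound $\mathcal O(n^5f(S)^2)$ for a procedure of this kind.

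(3) Theorem 4.3 concerns the free choice of an improving adjacent vertex, which is what Algorithm SMPFO allows. We claim no lower bound for particular rules such as greatest improvement.
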